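# Trading Tests for Counterexamples in Register Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning of register automata (RAs) consumes tests and counterexamples. For $n$ locations, $t$ transitions and $r$ registers, the $SL^\lambda$ algorithm lowered the number of equivalence queries from $O(tr)$ to $O(t)$, with a test bound that contains the term $n^r$. We determine, up to constant factors, how many equivalence queries a deterministic learner with unlimited computation needs when it may run $M$ tests. The data carry equality or order. For this summary, fix the action set, let $n/r$ be large, let $t\le 2^{\varepsilon r}$, and let $M$ exceed a fixed polynomial in $t$.

If registers may share values, the answer is $\Theta(1+tr\log r/\log M)$. Hence $O(t)$ is optimal at $M=n^{\Theta(r)}$ when $n$ is polynomial in $r$. If registers hold distinct values (sorted, in the case of order), the trade-off has a threshold. Below it the cost is proportional to $t$, and above it to $n$. For equality the threshold is $r!$, up to a polynomial factor. For order it is $(n/r)^{\Theta(r)}$. Our bounds are tight outside these two windows. Finally, over order, a learner whose hypotheses are sorted RAs with at most $2n$ locations needs $(n/r)^{\Omega(r)}$ queries in total, whereas $r!\,t^{O(1)}$ queries suffice for the corresponding task over equality.

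## 1 Introduction

*Active automata learning* [1] builds a model of a component from *membership queries*, which are single tests, and *equivalence queries*, which return a counterexample to a wrong hypothesis. In a black-box setting, each counterexample must itself be found by a search. It therefore matters how many counterexamples a given budget of tests can replace.

For *register automata* (RAs), which store data values and compare them with later inputs, the $SL^*$ algorithm [8] uses $O(tr)$ equivalence queries. The $SL^\lambda$ algorithm of Dierl et al. [11] repairs registers and their symmetries by tests. It is stated to use $O(t)$ equivalence queries and $O(t^2n^r+tmn\,m^m)$ membership queries, where $m$ is the length of the longest counterexample. This raises three questions. Can the factor $r$ be saved with polynomially many tests? Can $O(t)$ be lowered further? And does $n^r$ reflect a real obstacle?

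In this paper, we answer these questions by determining the trade-off between the two kinds of queries. The answer depends on whether the target is *strict*, meaning that its registers hold distinct values, in increasing order if the data are ordered. Table 1 shows a special case of Theorems 1–3.

**Table 1.** Optimal number of equivalence queries, up to constant factors, for a fixed action set, large $r$, and $r^2\le n\le t\le r^{O(1)}$ with $t\le|\Sigma|rn$. Here $c$ is a large constant. A dash marks a case that we do not settle in general.

| Tests $M$ | All RAs | Strict, equality | Strict, order |
|---|---|---|---|
| $t^c$ | $tr$ | $tr$ | $tr/\log r$ |
| $2^r$ | $t\log r$ | $t\log r$ | $t$ |
| $r!$ | $t$ | $t$ | – |
| $t^c\,r!$ | $t$ | $n$ | – |
| $t^c\,n^{cr}$ | $t$ | $n/r$ | $n/r$ |

In this range, $tr$ is optimal for polynomial budgets. For general RAs, $t$ remains optimal at the budget $n^{\Theta(r)}$. For strict RAs, a budget of that form brings the cost down to $n/r$. Theorem 4 adds that, over order, learners with small strict hypotheses cannot avoid an exponent linear in $r$, however many counterexamples they use.

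The results have the following scope.

- We count queries only. Learners are deterministic and know $n$, $t$ and $r$, and our algorithm is not time-efficient.
- The budget does not depend on $m$. The lower bounds in Theorems 1–3 use counterexamples of length $O(tn)$. A factor polynomial in $m$ can thus be absorbed into $M$, but we prove nothing useful about a budget as large as $m^m$.
- Our parameters measure some RA for the target. Those of [11] measure the learned model, which need not be the smallest RA.

**Related Work.** Trade-offs between the two kinds of queries were studied for DFAs by Balcázar et al. [4], and for several concept classes by Bshouty et al. [7]. We take three ideas from this line of work: hiding many independent passwords, each as in Angluin's argument for singletons [2]; proposing only near-unanimous majority hypotheses; and testing ahead so that every counterexample yields many states. Majority hypotheses and certificates also underlie the characterization of query learning by Hellerstein et al. [14], which Chase and Freitag [9] developed and applied to DFAs. The teacher in our Theorem 4 follows the standard certificate argument.

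Strict RAs are essentially the automata of Benedikt et al. [5] and Balachander et al. [3], and they correspond to nominal automata [6]. Moerman et al. [16] gave a learning algorithm for nominal automata. Fujinami's recent version [13] uses polynomially many equivalence queries and factorially many tests. Zhou [18] proved a total query bound of $n^{O(r)}/r^r$ for equality and suggested extending it to order. Polynomial learning is known for a subclass when a further oracle reveals the stored values [3]. The algorithm $SL^\lambda_=$ [12] reduces the tests of $SL^\lambda$ by restricting suffixes further. We know of no earlier matching bounds for the trade-off for RAs.

Our test suite is a variant of the W-method [10, 17], which Kocsis and Rot [15] extended to nominal automata. What we need in addition is a finite suite whose size, over equality, is only linear in $r!$.

**Outline.** Section 2 explains the ideas informally, and Section 3 gives definitions. Section 4 constructs the hard automata, and Section 5 presents the algorithm. Section 6 states the theorems. The remaining proofs are in the appendices.

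## 2 Main Ideas

Consider an RA that stores $r$ distinct values and then offers about $t$ transitions. Each transition permutes the registers in its own secret way. All of them enter one shared path, which accepts if the input repeats the register contents. Each transition is thus a lock with $r!$ possible keys. A test tries one key, and a counterexample reveals one key. With at most $r!$ tests, about $t$ counterexamples are needed.

For a smaller budget, we cut each permutation into blocks that are checked separately, each just too long to guess. A transition then holds about $r\log r/\log M$ locks.

For a larger budget, one lock must span several transitions. The RA must then remember which lock is being opened while it runs through the shared path. If registers may share values, it can record this in their equality pattern. A strict RA over equality cannot. It has to spend locations, and the cost falls from a multiple of $t$ to a multiple of $n$.

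A strict RA over order has only about $2^r$ assignments per transition, so one might expect a threshold near $2^r$. However, it can enforce consistency without remembering the lock. A transition that belongs to lock $j$ overwrites all registers outside a set $A_j$ with *decoys*, which are values taken from secret positions of long increasing input sequences. At the end, lock $j$ asks for the registers in $A_j$. A word that stays with one lock never has to produce a decoy. A word that mixes two locks must produce $\Omega(r)$ of them, which takes $(n/r)^{\Omega(r)}$ guesses. This construction depends on order, where one register suffices to force a long sequence of values to be distinct.

## 3 Data Languages, Register Automata, and Budgets

We use the theories $\langle\mathbb N,=\rangle$ and $\langle\mathbb Q,<\rangle$. Their *automorphisms* are the permutations of $\mathbb N$ and the increasing bijections of $\mathbb Q$, respectively. Logarithms are binary, and $[s]=\{1,\dots,s\}$.

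**Data Languages.** Let $\Sigma$ be a finite set of actions. A *word* is a finite sequence of symbols $\alpha(d)$, where $\alpha\in\Sigma$ and $d$ is a data value. A *data language* $H$ is a set of words closed under automorphisms. Its *residual* after $u$ is $u^{-1}H=\{v:uv\in H\}$. Automorphisms act on the residuals, and the *index* of $H$ is the number of orbits.

A set of values *supports* a residual if every automorphism that fixes the set pointwise fixes the residual. In both theories, $u^{-1}H$ has a least finite support [6]. We denote it by $\mathit{mem}_H(u)$. It is a subset of the set $\mathit{Vals}(u)$ of values in $u$. The following facts are immediate:

- $\pi(u^{-1}H)$ depends only on the restriction of $\pi$ to $\mathit{mem}_H(u)$;
- if $\pi(u^{-1}H)=u'^{-1}H$, then $\pi$ maps $\mathit{mem}_H(u)$ onto $\mathit{mem}_H(u')$;
- $\mathit{mem}_H(u\alpha(d))\subseteq \mathit{mem}_H(u)\cup\{d\}$.

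The *dimension* of $H$ is $\sup_u|\mathit{mem}_H(u)|$.

**Register Automata.** An RA has finitely many locations. Each location is accepting or rejecting and has a list of registers, which is empty for the initial location. A transition reads a symbol $\alpha(p)$. Its *guard* is a conjunction of possibly negated comparisons between $p$ and a register. Its *assignment* gives each register of the target location the value of $p$ or of a source register. In every reachable state, a symbol enables at most one transition. Words without a run are rejected.

The definition in [11] also admits comparisons between two registers. Our lower bounds hold for that larger class too.

An RA is *strict* if, in every reachable state, its registers are pairwise distinct (over equality) or strictly increasing (over order). The reachable states at one location then form a single orbit. So a strict RA with $n$ locations and $r$ registers accepts a language of index at most $n+1$ and dimension at most $r$. Conversely, a language of index $N$ and dimension at most $r$ has a strict RA with $N$ locations and at most $r$ registers: take one location per orbit and store the least support (cf. [5, 6]).

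**Budgets.** Put $b=|\Sigma|r$. Throughout, $c$ is a sufficiently large absolute constant, and we assume

$$r\ge2,\qquad cr\le n\le t\le bn,\qquad |\Sigma|\le t. \tag{1}$$

A strict RA has only $O(bn)$ usable transitions, which explains the upper bound on $t$.

For either theory, let $\mathcal A$ be the class of languages of RAs with at most $n$ locations, $t$ transitions, and $r$ registers per location. Let $\mathcal S_=$ and $\mathcal S_<$ be the corresponding classes for strict RAs.

For a class $\mathcal C$, let $E(\mathcal C,M)$ be the least $E$ such that some deterministic learner identifies every target in $\mathcal C$ with at most $M$ membership queries and $E$ equivalence queries. This must hold for every choice of counterexamples, and $E$ includes the final, successful query. Hypotheses are RAs of any size.

## 4 Hard Register Automata

We first isolate the adversary argument and then give four constructions.

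**Definition 1.** A *$(q,K)$-vault* for $\mathcal C$ and $M$ consists of:

- $q$ disjoint finite sets, called *locks*, whose elements are *keys*;
- a partial map from words onto the keys, where we say that a word *tries* its image;
- a family of *admissible* sets of keys, including $\emptyset$, each with at most one key per lock.

It must satisfy two conditions.

- **(V1)** If an admissible set $Y$ has no key of some lock, then $Y\cup\{x\}$ is admissible for at least $K$ keys $x$ of that lock.
- **(V2)** Let $Y$ be admissible with $q$ keys, and let $W$ be a set of at most $M$ words that try no key. Then some language in $\mathcal C$ rejects all of $W$, and accepts a word that tries a key $x$ iff $x\in Y$.

Unless we say otherwise, every set with at most one key per lock is admissible.

**Lemma 1.** *If there is a $(q,K)$-vault with $K\ge2$, then $E(\mathcal C,M)\ge1+q-M/(K-1)$. In particular, $E(\mathcal C,M)\ge q$ if $K\ge M+1$.*

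**Building Blocks.** A *loader* is a path that stores a sequence of values and requires them to be distinct (over equality) or increasing (over order). A *checker* is a path that requires the contents of a list of registers, in order, and drops each after use. Both use one fixed action.

A *selector* works on $s\ge\max(2,r/7)$ registers $x_1,\dots,x_s$ that hold distinct values. A *letter* is an action together with a guard $p=x_i$. The selector is a chain of locations. At each of them, one letter is reserved for moving along the chain, and the others can serve as *exits*, each with its own target and assignment. A selector with $q\ge1$ exits has at most $2q$ transitions and at most $\min(q,\,14q/b+1)$ locations.

Put $e=\lfloor t/64\rfloor$. By (1), a selector with at most $e$ exits has at most $n/4+1$ locations and $t/32$ transitions. This leaves room for $O(r)$ further locations and transitions.

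In Constructions A–C, each key names one word up to automorphism, and different keys name different words. A word tries the key that names it. The automaton for $Y$ accepts exactly the words named by $Y$, so (V2) holds.

**Construction A: Private Paths.** Load $r$ values and enter a selector with $q$ exits. Each exit continues with a private path of $k\ge0$ transitions, labeled by secret letters. The last transition, which is the exit itself if $k=0$, applies a secret permutation to the registers. It enters a shared checker for all $r$ registers, which ends in the only accepting location.

Each exit is a lock with $K=r!\,b^k$ keys. For $\mathcal S_<$ we use only the identity permutation, so $K=b^k$. If $k=0$, we take $q=e$. If $k\ge1$, we take $q=\lfloor n/(4k)\rfloor$. There are then at most $2r+2+3qk\le n$ locations, and the same bound holds for transitions.

**Construction B: Many Locks per Transition.** Load $r$ values and enter a selector whose $e$ exits all lead to one location. Each exit keeps $x_1,\dots,x_g$, followed by $g$ secret lists, each consisting of $h$ of the other registers. At the common location, the guard $p=x_i$, for $i\in[g]$, passes the $i$-th list to a shared checker, which ends in the accepting location. There is one lock per exit and list, so $q=eg$.

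For $\mathcal S_=$, take $g=\lfloor r/(2h+2)\rfloor$. A key is a list of $h$ distinct indices above $g$. A set of keys is admissible if the lists belonging to the same exit are disjoint. When an entry of a new list is chosen, fewer than $g(h+1)\le r/2$ indices are excluded. So (V1) holds with $K\ge(r/2)^h$.

For $\mathcal S_<$, take $g=\lfloor r/(2h+1)\rfloor$. Split the $2gh$ indices after $g$ into $g$ consecutive groups of $h$ consecutive pairs. The $i$-th list picks one index from each pair in the $i$-th group. The registers stay increasing, and $K=2^h$.

**Construction C: Many Transitions per Lock, by Copying.** Let $s=\lfloor r/5\rfloor$, and suppose that $r\ge c$ and $s^s\ge t$. Load $x_1,\dots,x_s$. Any further group of $s$ registers can hold copies of these values, and so represents a tuple in $[s]^s$. We use four such groups: $y$, $y^{\rm in}$, $y^{\rm out}$ and $z$.

A selector on $x_1,\dots,x_s$ has $q=\lfloor(e-1)/g\rfloor$ rows of $g$ exits each, and one final exit. For row $j$, fix tuples $\tau_{j,0},\dots,\tau_{j,g}$. All rows share $\tau_{j,0}=\mathit{start}$ and $\tau_{j,g}=\mathit{end}$, and the tuples are otherwise all distinct. The loader ends by setting $y:=\mathit{start}$.

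The $i$-th exit of row $j$ sets $y^{\rm in}:=\tau_{j,i-1}$ and $y^{\rm out}:=\tau_{j,i}$, and puts a secret tuple in $z$. It enters a shared path with three parts:

1. $s$ transitions with guards $p=y_a\wedge p=y^{\rm in}_a$, for $a\in[s]$;
2. a checker for $z$;
3. on the last transition, the update $y:=y^{\rm out}$ and a return to the start of the selector.

The final exit leads to the accepting location through $s$ transitions with guards $p=y_a\wedge p=x_{\mathit{end}(a)}$.

Part 1 can be passed only if $y=y^{\rm in}$. An accepting run therefore takes exactly the exits of one row, in order, and then the final exit. Each row is a lock with $K=s^{sg}$ keys. This works in both theories.

**Construction D: Many Transitions per Lock, by Decoys.** We work over order and assume $r\ge c$. Let $d$ be the largest even integer with $6d+1\le r$, so that $d\ge r/7$. Let $\ell=\lceil\sqrt{n/r}\,\rceil$. Then

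$$\ell^{d/8}\ge(n/r)^{r/112}. \tag{2}$$

For $q\le\exp(d/16)$, there are sets $A_1,\dots,A_q\subseteq[d]$ of size $d/2$ with $|A_j\setminus A_{j'}|\ge d/8$ for all $j\ne j'$. Indeed, by Hoeffding's inequality, a Hamming ball of radius $d/8$ covers at most a fraction $\exp(-d/16)$ of $\{0,1\}^{d/2}$. Choose $q$ words at pairwise distance at least $d/8$ greedily, and let bit $a$ select one element of $\{2a-1,2a\}$.

The automaton first loads $3d+1$ values

$$x_1<y_1<x'_1<x_2<\dots<x_d<y_d<x'_d<x_{d+1}.$$

It then runs through $g$ layers. Layer $i$ has four parts.

1. For each $a\in[d]$ in turn, there are $\ell+1$ transitions with guard $x'_a<p<x_{a+1}$ and update $x'_a:=p$. For a secret position $s_{i,a}\in[\ell]$, transition number $s_{i,a}+1$ also saves the old value of $x'_a$ in $z_a$. Thus $y_a<z_a<x'_a$ afterwards.
2. A path stores $2d$ increasing values above $x_{d+1}$, viewed as $d$ consecutive pairs.
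3. A selector on $x_1,\dots,x_d$ has $q$ exits. Exit $j$ keeps one value of each pair, as given by a secret $\kappa_{i,j}\in\{0,1\}^d$. It sets $y_a:=z_a$ for all $a\notin A_j$, and it drops the registers $z_a$.
4. A checker, shared by the $q$ exits, requires the $d$ values kept from the pairs.

After the last layer comes one more selector with $q$ exits. Its exit $j$ passes $(y_a)_{a\in A_j}$ to a shared checker, which ends in the only accepting location.

This RA is strict and has at most $6d+1$ registers. Outside its $g+1$ selectors, it has at most $gd(\ell+8)\le gr\ell$ locations, and the same bound holds for transitions.

Call a word *well-formed* if it follows a path to the accepting location and satisfies all guards on that path outside the checkers. These guards mention only registers whose contents do not depend on the secrets. So well-formedness, and the sequence of $g+1$ exits taken, do not depend on the secrets either. A well-formed word is *straight* if all its exits have the same number, and *mixed* otherwise.

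A straight word with exit number $j$ *tries* the key $(j,\kappa_1,\dots,\kappa_g)$ if it gives the checker of each layer $i$ the values selected by $\kappa_i$, and gives the last checker the initially loaded values $(y_a)_{a\in A_j}$. These registers $y_a$ are never overwritten along such a word. It is therefore accepted iff $\kappa_i=\kappa_{i,j}$ for all $i$. All other straight words, and all ill-formed words, are always rejected.

**Lemma 2.** *For every mixed word, all but a fraction $\ell^{-d/8}$ of the arrays $(s_{i,a})$ make the automaton reject it for every choice of the $\kappa_{i,j}$.*

*Proof.* Let the last exit be $j$, and let $j'\ne j$ be an earlier exit. For $a\in A_j\setminus A_{j'}$, let $i(a)$ be the last layer that overwrites $y_a$. This layer depends only on the word. The final value of $y_a$ is entry number $s_{i(a),a}$ of a strictly increasing sequence in the word. The last checker compares it with one value of the word, so at most one choice of $s_{i(a),a}$ allows acceptance. This constrains at least $d/8$ different entries of the array. ∎

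Suppose that $M<\ell^{d/8}$ and that the size bounds are met. By a union bound, (V2) holds, and we obtain a $(q,2^{dg})$-vault for $\mathcal S_<$.

## 5 Learning with Few Counterexamples

The algorithm adds a testing step to the majority strategy of [7, 14]. Its parameters are a number $S\ge3$ and a finite test suite $T(H)$ for each hypothesis $H$. At all times, $V$ is the set of languages in $\mathcal C$ that are consistent with all answers so far.

**Algorithm 1.** Repeat the following until an equivalence query succeeds.

1. If some word is accepted by at least $|V|/S$ members of $V$ and rejected by at least $|V|/S$ members, ask a membership query for it.
2. Otherwise, let $H$ be the set of words accepted by a majority of $V$. Ask membership queries for all of $T(H)$. If every answer agrees with $H$, ask an equivalence query for $H$.

The language $H$ is accepted by a product RA. Let $\lambda=\lceil\ln|\mathcal C|\rceil$.

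**Lemma 3.** *Step 1 is executed at most $S\lambda$ times, and Step 2 at most $1+\lambda/\ln S$ times. On any set of at most $S$ words, each $H$ agrees with some member of $\mathcal C$. Moreover, $\lambda=O(t(r\log r+\log t))$ for all our classes, and $\lambda=O(t(r+\log t))$ for $\mathcal S_<$.*

**Test Suites for Strict Automata.** For the rest of this section, $\mathcal C$ is $\mathcal S_=$ or $\mathcal S_<$. Call a word *short* if it has length at most $3n$ and, in the case of equality, uses only values in $[r+1]$. Put

$$\rho=(r+1)!,\quad R=r!\quad\text{for equality};\qquad \rho=(n/r)^{4r},\quad R=(n/r)^{8r}\quad\text{for order}.$$

The first step is a set of tests that rules out wrong identifications of two prefixes.

**Lemma 4.** *Let $H$ have dimension at most $r$, and let $u,u'$ be short. There is a set $T(u,u')$ of at most $2r+2\rho$ words with the following property. If a data language $G$ of dimension at most $r$ agrees with $H$ on this set, then for every automorphism $\pi$,*

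$$\pi(u^{-1}G)=u'^{-1}G\quad\Longrightarrow\quad\pi(u^{-1}H)=u'^{-1}H.$$

It follows that near-unanimous majorities are small automata.

**Lemma 5.** *If $S=(n+2)^2(2r+2\rho)$, then every $H$ in Algorithm 1 has dimension at most $r$ and index at most $n+1$.*

Applying the same tests after $k+1$ further symbols gives a complete suite.

**Lemma 6.** *Let $H$ have dimension at most $r$ and index $N\le n+1$, and let $0\le k\le n$. There is a set $T(H)$ of at most $t^{O(1)}R\,b^{8k}$ words with the following property. Every data language $G\ne H$ of dimension at most $r$ that agrees with $H$ on $T(H)$ has index at least $N+k+1$.*

## 6 Correctness and Complexity

**Lemma 7.** *There is an absolute constant $c_0$ such that, for $0\le k\le n$, Algorithm 1 learns $\mathcal S_=$ and $\mathcal S_<$ with at most $t^{c_0}R\,b^{8k}$ membership queries and $1+n/(k+1)$ equivalence queries. Its hypotheses can be given as strict RAs with at most $n+1$ locations and $r$ registers.*

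*Proof.* Use $S$ from Lemma 5 and $T$ from Lemma 6. Lemma 3 gives the bound on membership queries. Let $H$ and $G$ be consecutive hypotheses submitted in equivalence queries. When $G$ is formed, all members of $V$ agree with $H$ on $T(H)$ and disagree with $H$ on its counterexample. So does their majority $G$. By Lemma 6, the index rises by at least $k+1$. By Lemma 5, it stays between $1$ and $n+1$. ∎

The following theorems assume (1), and all implied constants are absolute. Their proofs are in Appendix B.

**Theorem 1 (all RAs).** *Over either theory, if $t^c\le r!$ and $M\ge t^c$, then*

$$E(\mathcal A,M)=\Theta\Big(1+\frac{tr\log r}{\log M}\Big).$$

**Theorem 2 (strict RAs, equality).**

*(a) If $t^c\le M\le r!$, then $E(\mathcal S_=,M)=\Theta\big(tr\log r/\log M\big)$.*

*(b) If $M\ge t^c\,r!$, then $E(\mathcal S_=,M)=\Theta\big(1+n\log b/\log(M/r!)\big)$.*

**Theorem 3 (strict RAs, order).**

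*(a) If $t^c\le2^r$ and $t^c\le M\le(n/r)^{r/c}$, then $E(\mathcal S_<,M)=\Theta\big(tr/\log M\big)$.*

*(b) If $M\ge t^c(n/r)^{cr}$, then $E(\mathcal S_<,M)=\Theta\big(1+n\log b/\log M\big)$.*

**Theorem 4 (small hypotheses).** *Require every hypothesis to be a strict RA with at most $2n$ locations, and count both kinds of queries together. If $r\ge c$, then learning $\mathcal S_<$ takes at least $(n/r)^{r/112}$ queries, and $t^{O(1)}(n/r)^{8r}$ queries suffice. For $\mathcal S_=$, $t^{O(1)}r!$ queries suffice.*

For comparison with [11], take the range of Table 1 and the budget $M=t^2n^r$ that $SL^\lambda$ is allotted for sifting. General RAs then need $\Theta(t)$ equivalence queries, while strict RAs over equality need $\Theta(n/r)$.

Theorem 4 applies to every fixed $r\ge c$ as $n$ grows. It therefore excludes any bound of the form $f(r)\,t^{O(1)}$ over order for learners with such hypotheses.

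## 7 Conclusion

We have determined how many counterexamples a budget of tests can replace in RA learning, under (1) and in the ranges of Theorems 1–3. For general RAs, a counterexample is worth only $\Theta(\log M)$ bits of the automaton's description. For strict RAs, the same holds up to a threshold, past which only the locations cost counterexamples. The threshold is about $r!$ for equality and $(n/r)^{\Theta(r)}$ for order. We leave open the exact exponent for order, the trade-off for randomized learners, and a time-efficient version of Lemma 7.

## A Proofs of the Lemmas

**Proof of Lemma 1.** The teacher maintains an admissible set $Y$, initially empty. A lock is *undecided* while $Y$ contains none of its keys.

A membership query is answered positively iff the word tries a key in $Y$. If it tries a key of an undecided lock, that key is marked as *refused*. As soon as an undecided lock has $K-1$ refused keys, the teacher uses (V1) to add an unrefused key of that lock to $Y$.

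Suppose an equivalence query is asked while some lock is undecided. That lock has at most $K-2$ refused keys, so it has two unrefused keys $x,x'$, either of which can be added to $Y$. Take a word $w$ that tries $x$. The teacher adds $x$ if the hypothesis rejects $w$, and $x'$ otherwise. It returns $w$ as the counterexample.

By (V1), $Y$ can always be completed without using refused keys. By (V2), all answers are then consistent with a member of $\mathcal C$, as long as at most $M$ membership queries have been asked. The learner must therefore continue until every lock is decided, and it then still needs a successful equivalence query. Membership queries decide at most $M/(K-1)$ locks, and each failed equivalence query decides at most one. ∎

**Proof of Lemma 3.** The target always lies in $V$. Step 1 multiplies $|V|$ by at most $1-1/S$. In Step 2, fewer than $|V|/S$ members disagree with $H$ on any given word. A union bound gives the claim about sets of at most $S$ words. Every execution of Step 2 except the last finds a word on which $H$ is wrong, and so divides $|V|$ by more than $S$.

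To bound $\lambda$, delete all transitions that are never taken. A transition has $t^{O(1)}$ choices of source, target and action, $2^{O(r)}$ choices of guard, and at most $(r+1)^r$ choices of assignment. A location has $2(r+1)$ choices of acceptance and register count. In a strict RA over order, an assignment lists some of the source registers in increasing order and inserts $p$ at most once. This leaves at most $2^r(r+2)$ assignments. ∎

The remaining lemmas use two observations about a data language $H$.

*Witnesses.* For each $d\in \mathit{mem}_H(u)$, there are two words such that every data language $G$ that agrees with $H$ on them has $d\in \mathit{mem}_G(u)$.

Indeed, $\mathit{Vals}(u)\setminus\{d\}$ does not support $u^{-1}H$. So there are an automorphism $\pi$ fixing this set pointwise and a word $v$ such that $H$ contains exactly one of $uv$ and $u\,\pi(v)$. If the same holds for $G$, then this set does not support $u^{-1}G$ either.

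*Access words.* If $H$ has dimension at most $r$ and index at least $N$, where $N\le n+2$, then there are $N$ short words of length below $N$, including $\epsilon$, whose residuals lie in different orbits.

Start with $\epsilon$. While some orbit is missing, an extension $u\alpha(d)$ of a chosen word lies in a new orbit, since otherwise the union of the chosen orbits would be closed under taking residuals. Over equality, if $d\notin[r+1]$, replace $d$ by a value in $[r+1]\setminus \mathit{mem}_H(u)$. This does not change the orbit.

**Proof of Lemma 4.** We first choose a set $\Pi$ of at most $\rho$ automorphisms with the following property: if $Z\subseteq \mathit{Vals}(u)$, $|Z|\le r$ and $\pi(Z)\subseteq \mathit{Vals}(u')$, then $\pi$ agrees on $Z$ with a member of $\Pi$.

Over equality, take the permutations of $[r+1]$. Over order, the restriction of $\pi$ to $Z$ is determined by the sets $Z$ and $\pi(Z)$. Each has at most $(9n/r)^r\le(n/r)^{2r}$ possibilities.

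Put the witnesses for all of $\mathit{mem}_H(u)$ into $T(u,u')$. For each $\gamma\in\Pi$ with $\gamma(u^{-1}H)\ne u'^{-1}H$, choose $v$ in the symmetric difference, and add $u\,\gamma^{-1}(v)$ and $u'v$. The language $H$ contains exactly one of these two words.

Now suppose $\pi(u^{-1}G)=u'^{-1}G$. Then $\pi$ agrees with some $\gamma\in\Pi$ on $\mathit{mem}_G(u)$. By the witnesses, this set contains $\mathit{mem}_H(u)$. Hence $\gamma$ acts like $\pi$ on both $u^{-1}G$ and $u^{-1}H$. If $\gamma(u^{-1}H)\ne u'^{-1}H$, then two words were added for $\gamma$. But $G$ contains both or neither of them, which contradicts its agreement with $H$. ∎

**Proof of Lemma 5.** Suppose $|\mathit{mem}_H(u)|>r$ for some $u$. By Lemma 3, some $G\in\mathcal C$ agrees with $H$ on the witnesses for $r+1$ of these values. Then $G$ has dimension above $r$, a contradiction.

Suppose the index of $H$ is at least $n+2$, and take $n+2$ access words. Some $G\in\mathcal C$ agrees with $H$ on $T(u,u')$ for all pairs of them. By Lemma 4, their residuals in $G$ lie in $n+2$ different orbits, again a contradiction. ∎

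**Proof of Lemma 6.** Let $P$ be a set of $N$ access words for $H$. We generate pairs $(u,Z)$, where $Z\subseteq \mathit{Vals}(u)$ has size at most $r$ and is a guess at the values stored after $u$.

Level $0$ consists of all $(u,Z)$ with $u\in P$ and $|Z|=\min(r,|\mathit{Vals}(u)|)$. For each $u$, there are at most $r+1$ such pairs over equality, and at most $(n/r)^{2r}$ over order.

For a pair $(u,Z)$, choose one *representative* value from each orbit of the automorphisms that fix $Z$ pointwise. There are at most $2r+1$ representatives, and over equality we choose them in $[r+1]$. The next level contains all $(u\alpha(d),Z')$ such that $\alpha\in\Sigma$, $d$ is a representative, and $Z'\subseteq Z\cup\{d\}$ has size $\min(r,|Z\cup\{d\}|)$. Each pair thus has at most $|\Sigma|(2r+1)(r+1)\le b^4$ successors.

Let $U$ be the set of words on levels $0,\dots,k+1$. They are all short. Define

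$$T(H)=U\cup\bigcup_{u,u'\in U}T(u,u').$$

Since $b\le t^2$, this set has the stated size.

Let $G$ have dimension at most $r$ and index at most $N+k$, and let it agree with $H$ on $T(H)$. We show that $G=H$.

Call a pair $(u,Z)$ *good* if $\mathit{mem}_G(u)\subseteq Z$. Every $u\in P$ occurs in a good pair on level $0$. If $(u,Z)$ is good and $d$ is a representative, then $u\alpha(d)$ occurs in a good successor. This is because $\mathit{mem}_G(u\alpha(d))$ is a subset of $Z\cup\{d\}$ of size at most $r$.

Let $Q_j$ consist of all $\pi(u^{-1}G)$, where $\pi$ is an automorphism and $u$ occurs in a good pair on a level at most $j$. By Lemma 4, the map

$$\varphi\big(\pi(u^{-1}G)\big)=\pi(u^{-1}H)$$

is well defined on $Q_{k+1}$. It commutes with automorphisms, so $Q_0$ has $N$ orbits. Since $Q_{k+1}$ has at most $N+k$ orbits, $Q_j=Q_{j+1}$ for some $j\le k$.

Take a good pair $(u,Z)$ on a level at most $j$, and any symbol $\alpha(d')$. Write $d'=\tau(d)$, where $d$ is a representative and $\tau$ fixes $Z$ pointwise. Then $\tau$ fixes $u^{-1}G$, and hence also its image $u^{-1}H$ under $\varphi$. It follows that

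$$(u\alpha(d'))^{-1}G=\tau\big((u\alpha(d))^{-1}G\big),\qquad (u\alpha(d'))^{-1}H=\tau\big((u\alpha(d))^{-1}H\big).$$

The first residual lies in $Q_{j+1}=Q_j$, and $\varphi$ maps it to the second. Applying automorphisms, we see that $Q_j$ is closed under taking residuals and that $\varphi$ commutes with this operation.

Since $\epsilon\in P$, we obtain $\varphi(w^{-1}G)=w^{-1}H$ for every word $w$. Finally, $G$ and $H$ agree on $U$, so a residual contains $\epsilon$ iff its image under $\varphi$ does. Hence $G=H$. ∎

## B Proofs of the Theorems

**Upper Bounds.** For Theorems 1, 2(a) and 3(a), run Algorithm 1 with empty test suites and $S=M/\lambda$. Since $\lambda=O(t^3)$ and $M\ge t^c$, we have $S\ge\sqrt M$. Lemma 3 gives $O(1+\lambda/\log M)$ equivalence queries. In Theorems 1 and 2(a), $t\le r!$ gives $\lambda=O(tr\log r)$. In Theorem 3(a), $t\le2^r$ gives $\lambda=O(tr)$. In both parts (a), the upper bound on $M$ absorbs the additive $1$.

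For Theorems 2(b) and 3(b), apply Lemma 7 with

$$k=\min\Big(n,\ \Big\lfloor\frac{\log\big(M/(t^{c_0}R)\big)}{8\log b}\Big\rfloor\Big).$$

For large $c$, the ratio $M/(t^{c_0}R)$ is at least $\sqrt{M/r!}$ over equality, and at least $\sqrt M$ over order. The bounds follow. For Theorem 4, take $k=0$.

**Lower Bounds in Theorems 2(b) and 3(b).** Use Construction A. Take $k=\lceil\log(2M/r!)/\log b\rceil$ over equality, and $k=\lceil\log(2M)/\log b\rceil$ over order. Then $K\ge2M$, so Lemma 1 gives $E\ge\max(1,\lfloor n/(4k)\rfloor)$. Since $b\le t^2$, the quantities being rounded up are at least $1$, and rounding costs only a constant factor.

**Lower Bound in Theorem 2(a).** From $r^c\le t^c\le r!$ we get $r\ge c$. Put $h=\lceil\log(M+1)/\log(r/2)\rceil$, so that $h=O(\log M/\log r)$.

If $2h+2\le r$, Construction B has $K\ge M+1$ and gives

$$E\ge e\lfloor r/(2h+2)\rfloor=\Omega(tr\log r/\log M).$$

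Otherwise $\log M=\Omega(r\log r)$. Construction A with $k=0$ then gives $E\ge1+e-M/(r!-1)\ge e-1$, which suffices.

**Lower Bound in Theorem 1.** If $M\le r!$, use the automata from the proof of Theorem 2(a). Over order, give them increasing loaders. They need not be strict, but they lie in $\mathcal A$.

Let $M>r!$. Again $r\ge c$, so $s=\lfloor r/5\rfloor$ satisfies $s^s\ge r^{r/14}\ge t$. Use Construction C with

$$g=\lceil\log(M+1)/(s\log s)\rceil=O\big(\log M/(r\log r)\big).$$

Then $K\ge M+1$, and $E\ge\max(1,\lfloor(e-1)/g\rfloor)$.

**Lower Bound in Theorem 3(a).** From $t^c\le2^r$ we get $r\ge c$. If $M\le2^{r/4}$, put $h=\lceil\log(M+1)\rceil$, so that $2h+1\le r$. Construction B gives $E\ge e\lfloor r/(2h+1)\rfloor=\Omega(tr/\log M)$.

Otherwise, use Construction D with

$$g=\lceil\log(M+1)/d\rceil=O(\log M/r),\qquad q=\lfloor e/(g+1)\rfloor.$$

The sets $A_j$ exist, because $q\le t\le2^{r/c}\le\exp(d/16)$.

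We check the size. The bounds $M\le(n/r)^{r/c}$ and $n/r\ge c$ give $g\le\log(n/r)$, and hence $gr\ell\le n/4$. The selectors together have at most $n/4+g+1$ locations and $2e$ transitions. So the languages lie in $\mathcal S_<$.

By (2), $M<\ell^{d/8}$, so we have a vault with $K=2^{dg}\ge M+1$. Lemma 1 gives $E\ge q=\Omega(t/g)=\Omega(tr/\log M)$.

**Lower Bound in Theorem 4.** Use Construction D with $g=1$ and $q=5$, and fix all $\kappa_{1,j}$. Each selector is then a single location. Just before the last selector, insert a path that keeps all registers, reads the value of $x_1$ exactly $\lceil n/2\rceil$ times, and then reads the values of $x_1,\dots,x_d$. There are at most $r\ell+\lceil n/2\rceil+d+20\le n$ locations, and the same bound holds for transitions. Lemma 2 is unaffected.

The accepted straight words form a data language $L_0$ that does not depend on the array $(s_{1,a})$. For each exit number $j$ and each of the first $\lceil n/2\rceil$ positions on the new path, there is a prefix whose residual in $L_0$ is a single word. The length of this word determines the position. Its selector symbol, compared with the $d$ preceding values, determines $j$. So $L_0$ has index at least $5\lceil n/2\rceil>2n+1$, and no permitted hypothesis accepts $L_0$.

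The teacher can therefore answer every query according to $L_0$. Each answer classifies one word. The possible targets differ from $L_0$ only on mixed words, so by Lemma 2 each answer excludes at most a fraction $\ell^{-d/8}$ of the arrays. After fewer than $\ell^{d/8}$ queries, some target is still consistent with all answers, and no equivalence query has succeeded. The bound follows from (2). ∎
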